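# The Exact Price of a Lipschitz Constraint on Plug-and-Play Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory for plug-and-play (PnP) methods usually asks for a denoiser with a small Lipschitz constant, whereas the MMSE denoiser can have an arbitrarily large one. We determine the worst-case cost of this constraint. For every prior, in every dimension, and for every $L>1$, an explicit $L$-Lipschitz proximal denoiser is at least as accurate at noise level $(1-1/L)s$ as the MMSE denoiser is at level $s$. The factor $1-1/L$ is optimal among all $L$-Lipschitz maps, and a contractive residual costs exactly a factor $2$. At equal noise levels $\sigma$, the worst-case excess risk in dimension $n$ is of order $n\sigma^2\min\{1,\sqrt n/L\}$ for $L\le n/\log^2n$. The upper bound extends to mismatched priors, inexact denoisers, non-Gaussian noise and equivariant denoisers.

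## 1 Introduction

A signal $x\in\mathbb R^n$ is observed through $y=Ax+e$, with a known operator $A$ and noise $e$. Variational methods estimate it by minimizing $\lambda f+g$, where $f$ measures the fit to $y$ and $g$ is a regularizer. Proximal gradient descent (PGD) accesses $g$ only through

$$\mathsf{prox}_g(z)=\arg\min_u\Big\{g(u)+\tfrac12\|u-z\|^2\Big\}.$$

Its plug-and-play version puts a denoiser $T$ in place of this map:

$$z_{k+1}=x_k-\lambda\nabla f(x_k),\qquad x_{k+1}=T(z_{k+1}).\tag{PnP-PGD}$$

Standard convergence results require a Lipschitz condition on $T$, typically that $\mathrm{Id}-T$ is a contraction. The statistically optimal denoiser need not satisfy any such condition. For the uniform prior on $\{-a,a\}$ it is $z\mapsto a\tanh(az/\sigma^2)$, whose slope reaches $a^2/\sigma^2$. This paper answers the resulting question:

*For an arbitrary prior, how much denoising accuracy must be given up to obtain a prescribed Lipschitz constant?*

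## 2 Theory

| Work | Prior | Lipschitz constant | Accuracy guarantee |
|---|---|---|---|
| MMSE denoiser (classical) | log-concave | $1$ | $\mathrm{mmse}(\sigma)$ |
| MMSE denoiser (classical) | support of diameter $\Delta$ | $\Delta^2/4\sigma^2$ | $\mathrm{mmse}(\sigma)$ |
| Dai et al. (2012) | finite support | bounded (implicitly) | $O(\sigma^2\cdot\text{entropy})$ |
| Ryu et al. (2019), Hurault et al. (2022), Xu et al. (2026) | not specified | below $2$ (assumed) | not studied |
| **Theorems 2.1 and 2.2** | **arbitrary** | **any $L>1$** | **$\mathrm{mmse}\big(\frac{L}{L-1}\sigma\big)$, sharp** |

*Table 1: Accuracy guarantees for Lipschitz denoisers at noise level $\sigma$.*

The cost of Lipschitz constraints has mostly been studied by experiment (Ryu et al., 2019; Hurault et al., 2022; Goujon et al., 2024). On the theoretical side, Celentano and Montanari (2022) and Tan et al. (2026) show that convex regularizers, which correspond to $L=1$, can fall short of Bayes denoisers. Gottschling et al. (2025) prove that accuracy can force instability in underdetermined problems. Krainovic et al. (2023) show that training with extra noise gives the optimally robust linear denoiser for a subspace model. To our knowledge, no dimension-free comparison between Lipschitz denoisers and the MMSE was known for general priors.

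Our starting point is the analysis of Xu, Li and Tang (2026). They write the MMSE denoiser as a proximal map, regard a mismatched denoiser as an inexact solution of the proximal problem, and control it through the strong convexity of that problem. They then reduce the error by group averaging. In their work, strong convexity comes from *assuming* a contractive residual. We obtain it for every prior by multiplying the regularizer by a number below one, and we compute what this costs. Our contributions are the following.

- We find the exact price of a Lipschitz constraint in terms of noise level (Theorems 2.1 and 2.2), and its order in terms of excess risk (Theorem 2.3).
- We compute the stable denoiser from a mismatched one that need not be continuous, and we show that it tolerates non-Gaussian noise (Theorems 2.4 and 2.5).
- We show that every measurable denoiser has a Lipschitz proximal replacement at the same price, with an equivariant version (Theorem 2.6).

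### 2.1 The Stabilized MMSE Denoiser

Let $Z\sim\mathcal N(0,I_n)$. A prior $p$ is any probability measure on $\mathbb R^n$. For a Borel map $T$, put

$$R(T,x,\sigma)=\mathbb E\|T(x+\sigma Z)-x\|^2,\qquad R(T,p,\sigma)=\int R(T,x,\sigma)\,p(dx).$$

Let $\mathrm{mmse}_p(\sigma)$ be the infimum of $R(T,p,\sigma)$ over all $T$. Let $\mathrm{mmse}_{p,L}(\sigma)$ be the infimum over $L$-Lipschitz $T$. At noise level $s$, the first infimum is attained by $\mathsf D_s(z)=\mathbb E[X\mid X+sZ=z]$, where $X\sim p$. Define

$$h_s(z)=s^2\log\int e^{(\langle z,u\rangle-\|u\|^2/2)/s^2}\,p(du),\qquad \phi_s=h_s^*-\tfrac12\|\cdot\|^2,$$

where $h_s^*$ is the convex conjugate.

**Proposition 2.1** (Gribonval, 2011; Gribonval and Nikolova, 2020). *The function $h_s$ is smooth and convex, and $\mathsf D_s=\nabla h_s=\mathsf{prox}_{\phi_s}$.*

Throughout, $\nu=1-1/L$. For $L>1$, the *stabilized denoiser* is

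$$\mathsf S=\mathsf S_{s,L}:=\mathsf{prox}_{\nu\phi_s}.$$

Let $\mathcal P_L$ be the set of $L$-Lipschitz gradients of convex functions on $\mathbb R^n$. Its elements are proximal maps of $\nu$-weakly convex regularizers (Gribonval and Nikolova, 2020).

**Remark 2.1.** Rescaling a weakly convex penalty is a known device. It turns hard thresholding into firm thresholding (Gao and Bruce, 1997), and Yukawa (2024) uses it to make other shrinkage operators continuous. For a finite prior, $\mathsf S$ is a Q-aggregation estimator with an entropy penalty (Dai et al., 2012). What is new here is the comparison with the Bayes risk and its optimality.

### 2.2 Theoretical Analysis

The first result is deterministic and needs no assumption on $p$.

**Theorem 2.1.** *Let $s>0$ and $L>1$. Then $\mathsf S$ is smooth and belongs to $\mathcal P_L$. For all $x,w,\delta\in\mathbb R^n$,*

$$\|\mathsf S(x+\nu w+\delta)-x\|^2\le\|\mathsf D_s(x+w)-x\|^2+L^2\|\delta\|^2.\tag{1}$$

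*Consequently, for all $x$ and all $\sigma>0$,*

$$R(\mathsf S,x,\sigma)\le R(\mathsf D_s,x,s)+n\big(L\sigma-(L-1)s\big)^2,\tag{2}$$

$$\mathrm{mmse}_{p,L}(\sigma)\le\mathrm{mmse}_p(\sigma/\nu).\tag{3}$$

For $\delta=0$, inequality (1) is a nonconvex form of the classical fact that a projected gradient step lengthens with the step size (Gafni and Bertsekas, 1984).

The next theorem shows that the constants cannot be improved, even by maps that are not gradients.

**Theorem 2.2.** *Let $L\ge1$.*

*(i) Let $p$ be any finitely supported prior with at least two atoms, and let $c>\nu$. Then $\mathrm{mmse}_{p,L}(\sigma)/\mathrm{mmse}_p(\sigma/c)\to\infty$ as $\sigma\to0$.*

*(ii) Let $s,\eta>0$. For all large $n$ there is a finitely supported prior on $\mathbb R^n$ with $\mathrm{mmse}_p(s)\le\eta ns^2$ and*

$$\sqrt{\mathrm{mmse}_{p,L}(\sigma)/n}\ \ge\ L\sigma-(L-1)s-\eta s\qquad\text{for all }\sigma\le s.$$

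By (i), every nontrivial finite prior pays the full factor $\nu$ at low noise. By (ii), the second term of (2) is asymptotically attained on the whole range $\nu s\le\sigma\le s$. At $\sigma=s$ the MMSE denoiser removes almost all the noise, while no $L$-Lipschitz map does appreciably better than the identity.

We can now price the assumption used in PnP theory.

**Corollary 2.1** (Contractive residual). *Let $0<\ell<1$ and $T=(1-\ell)\mathrm{Id}+\ell\,\mathsf S_{2\sigma,2}$. Then $T=\mathrm{Id}-\nabla g$, where $g\ge0$ is smooth and $\nabla g$ is $\ell$-Lipschitz. Moreover,*

$$\sqrt{R(T,p,\sigma)}\le(1-\ell)\sigma\sqrt n+\ell\sqrt{\mathrm{mmse}_p(2\sigma)}.\tag{4}$$

*Every map with an $\ell$-Lipschitz residual has root risk at least $(1-\ell)\sigma\sqrt n$. If $2\sigma$ is replaced in (4) by any smaller level, then for some dimension and prior no such map satisfies (4).*

Thus every prior has a denoiser with accuracy (4) that meets the smoothness, contractivity and lower-boundedness hypotheses of Hurault et al. (2022) and Xu et al. (2026). Averaging with the identity is the relaxation used in those papers.

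We next compare risks at the same noise level.

**Theorem 2.3.** *For all $n\ge1$, $L\ge1$ and $\sigma>0$,*

$$\sup_p\big[\mathrm{mmse}_{p,L}(\sigma)-\mathrm{mmse}_p(\sigma)\big]\le n\sigma^2\min\{1,\,40\sqrt n/L\}.$$

*There are absolute constants $c_1>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le L\le n/\log^2n$, the supremum is at least $c_1n\sigma^2\min\{1,\sqrt n/L\}$.*

Without a margin in the noise level, the critical Lipschitz constant is therefore of order $\sqrt n$. With any fixed margin, (3) gives a constant independent of $n$.

### 2.3 Stabilization under Mismatch

Since (2) holds for every $x$, it remains valid when signals come from a prior $q\ne p$. Stabilization also gives a dimension-free bound in terms of the quadratic Wasserstein distance $W_2$.

**Corollary 2.2** (Prior mismatch). *If $\mathsf S$ is built from $p$, then for every prior $q$,*

$$\sqrt{R(\mathsf S,q,\nu s)}\le\sqrt{\mathrm{mmse}_p(s)}+\max\{1,L-1\}\,W_2(p,q).$$

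In practice one has only a mismatched denoiser $\widehat{\mathsf D}_s$. To evaluate $\mathsf S(y)$, we run a relaxed form of (PnP-PGD) with $f=\frac12\|\cdot-y\|^2$, $\lambda=1/\nu$ and $\alpha_k=2/(k+2)$:

$$z_{k+1}=x_k-\tfrac1\nu(x_k-y),\qquad u_{k+1}=\widehat{\mathsf D}_s(z_{k+1}),\qquad x_{k+1}=(1-\alpha_k)x_k+\alpha_ku_{k+1}.\tag{5}$$

The following two assumptions are used only in Theorem 2.4.

**Assumption 2.1.** *The closed convex hull $\mathcal K$ of the support of $p$ has diameter $\Delta<\infty$, and $x_0\in\mathcal K$.*

The diameter is finite for images with bounded pixel values.

**Assumption 2.2.** *For each $k\ge1$, the point $u_k$ minimizes $\phi_s+\frac12\|\cdot-z_k\|^2$ up to an additive error $\epsilon_k<\infty$.*

This is the mismatch model of Xu et al. (2026). We impose no Lipschitz condition on $\mathsf D_s$ and no continuity on $\widehat{\mathsf D}_s$.

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, for all $t\ge1$,*

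$$\|x_t-\mathsf S(y)\|^2\le\frac{4\Delta^2}{t+1}+2(L-1)\bar\epsilon_t,\qquad \bar\epsilon_t=\frac{2}{t(t+1)}\sum_{k=1}^tk\,\epsilon_k.$$

The noise law may also be mismatched.

**Definition 2.1.** An integrable random vector $\xi$ is *$\sigma$-dominated* if $\mathbb Ef(\xi)\le\mathbb Ef(\sigma Z)$ for every convex $f:\mathbb R^n\to\mathbb R$.

Centered Gaussian noise with covariance at most $\sigma^2I$ is an example. More generally, van Handel (2025) proves that there is an absolute constant $C$ such that $\xi$ is $C\kappa$-dominated whenever $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\kappa^2\|v\|^2/2}$ for all $v$.

**Theorem 2.5** (Noise mismatch). *Let $X\sim p$, and let $\xi$ be $\nu s$-dominated conditionally on $X$. Then*

$$\mathbb E\|\mathsf S(X+\xi)-X\|^2\le C_L\,\mathrm{mmse}_p(s),\qquad C_L=\tfrac14\big(1+\sqrt{8L-7}\big)^2.$$

In particular $C_2=4$. A single denoiser therefore handles all subgaussian noise of a given size, including correlated and signal-dependent noise, with risk controlled by the Gaussian MMSE.

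### 2.4 Equivariant Stabilization of Arbitrary Denoisers

Denoisers used in practice need not be Bayes estimators or gradients. The same price applies to them, signal by signal.

**Theorem 2.6.** *Let $T:\mathbb R^n\to\mathbb R^n$ be any Borel map, $s>0$ and $L>1$.*

*(i) There is $S\in\mathcal P_L$ with $R(S,x,\nu s)\le R(T,x,s)$ for all $x$.*

*(ii) There is $S'\in\mathcal P_L$ with $\mathbb E\|S'(x+\xi)-x\|^2\le C_LR(T,x,s)$ for all $x$ and all $\nu s$-dominated $\xi$.*

*(iii) Let $\mathcal G$ be a compact group of affine isometries, with Haar probability measure $dg$. There is a $\mathcal G$-equivariant $\bar S\in\mathcal P_L$ with $R(\bar S,x,\nu s)\le\int R(T,gx,s)\,dg$ for all $x$.*

**Remark 2.2.** Theorem 2.6 is an existence statement and gives no algorithm. All our bounds concern the denoiser. We make no claim about the reconstruction error of PnP for a general operator $A$.

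## 3 Proofs

### 3.1 Warm-up

Write $h=h_s$, $\phi=\phi_s$ and $\mathsf D=\mathsf D_s$. Completing the square gives $h(z)\le\frac12\|z\|^2$, so $\phi\ge0$. Since $h$ is convex, it also follows that $|h|$ grows at most quadratically and $\mathsf D$ at most linearly. This justifies the expectations below.

**Lemma 3.1.** *Let $\psi=\nu h^*+\frac1{2L}\|\cdot\|^2$. Then $\mathsf S(y)$ is the unique minimizer of the $\frac1L$-strongly convex function $\psi-\langle\cdot,y\rangle$. The map $\mathsf S$ is smooth, lies in $\mathcal P_L$, and satisfies*

$$\mathsf S(y)=\mathsf D(z),\qquad\text{where}\quad z=\tfrac1\nu\big(y-\tfrac1L\mathsf S(y)\big).\tag{6}$$

*Proof.* Since $1-\nu=1/L$,

$$\nu\phi(u)+\tfrac12\|u-y\|^2=\psi(u)-\langle u,y\rangle+\tfrac12\|y\|^2.$$

The function $\psi$ is proper, closed and $\frac1L$-strongly convex. Hence $\mathsf S=\nabla\psi^*\in\mathcal P_L$.

The optimality condition is $z\in\partial h^*(\mathsf S(y))$, which is (6). Thus $\mathsf S=\mathsf D\circ(\nu\,\mathrm{Id}+\mathsf D/L)^{-1}$. The inverted map is the gradient of a smooth, strongly convex function, so it is a smooth diffeomorphism. ∎

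**Lemma 3.2.** *For $x,w,\delta\in\mathbb R^n$, put $e=\mathsf S(x+\nu w+\delta)-x$ and $a=\mathsf D(x+w)-x$. Then*

$$\langle e-a,\ L\delta-e\rangle\ge0.\tag{7}$$

*Proof.* Let $z$ be given by (6) for $y=x+\nu w+\delta$. Then

$$z-(x+w)=\frac{L\delta-e}{\nu L},\qquad \mathsf D(z)-\mathsf D(x+w)=e-a.$$

The claim is the monotonicity of $\mathsf D=\nabla h$. ∎

### 3.2 Proof of Theorem 2.1

Lemma 3.1 gives the first assertion. By (7),

$$\|e\|^2+\|e-a\|^2-\|a\|^2=2\langle e,e-a\rangle\le2\langle L\delta,e-a\rangle\le L^2\|\delta\|^2+\|e-a\|^2.$$

This is (1). Taking $w=sZ$ and $\delta=(\sigma-\nu s)Z$ gives (2). Taking $s=\sigma/\nu$ and integrating against $p$ gives (3). ∎

### 3.3 Proof of Theorem 2.2

We first construct the hard priors. They are random constellations in the sense of Poltyrev (1994), and part (a) below uses a counting argument of the type in Verdú and Han (1994). The abrupt change in the MMSE of good codes is well known (Merhav et al., 2010).

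Let $\rho=(2\pi e)^{-n/2}$, and let $B(r)$ be the centered ball of radius $r$. The standard Gaussian density is at least $\rho$ on $B(\sqrt n)$. Therefore

$$\rho\,\mathrm{vol}\,B(r)\le(r/\sqrt n)^n\qquad\text{for all }r>0.\tag{8}$$

Choose a cube $Q$ such that $M=\rho\,\mathrm{vol}(Q)$ is an integer and $\mathrm{vol}(Q+B(n))\le2\,\mathrm{vol}(Q)$. Draw $X_1,\dots,X_M$ independently and uniformly from $Q$. Let $p$ be the uniform law on these points, and let $X\sim p$.

**Lemma 3.3.** *(a) For each $\tau\in(0,\frac14]$ there is an integer $k$ such that the following holds with probability tending to one as $n\to\infty$. For every Borel map $F$, every $\beta>0$, and every noise $\zeta$ independent of $X$ with $\|\zeta\|\le n$ and density at most $\beta\rho$,*

$$\mathbb P_{X,\zeta}\big(\|F(X+\zeta)-X\|\le(1-2\tau)\sqrt n\big)\le\tau+2k\beta.$$

*(b) For every $z\in\mathbb R^n$, with expectation over both the constellation and $X$,*

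$$\mathbb E\|\mathsf D_1(X+z)-X\|^2\le(n+\|z\|^2)\,e^{(\|z\|^2-n)/2}.$$

*Proof.* (a) Put $r=(1-\tau)\sqrt n$, and choose $k$ with $(5/\tau)(1-\tau)^k\le\frac12$. Call $X_j$ *crowded* if some ball of radius $r$ centered on $\tau\mathbb Z^n$ contains $X_j$ and at least $k$ other points.

Consider the cubes of side $\tau$ centered at the grid points within distance $r$ of $X_j$. They have disjoint interiors and lie in $X_j+B(\sqrt n)$. By (8) and $\sqrt{2\pi e}<5$, there are at most $(5/\tau)^n$ of them.

Given $X_j$, each of the corresponding balls contains $k$ other points with probability at most $(\rho\,\mathrm{vol}\,B(r))^k\le(1-\tau)^{nk}$. So $X_j$ is crowded with probability at most $2^{-n}$. By Markov's inequality, with probability at least $1-2^{-n}/\tau$, at most $\tau M$ points are crowded.

Fix such a constellation. For each $y$, the ball $F(y)+B((1-2\tau)\sqrt n)$ lies in a grid ball of radius $r$. It therefore contains at most $k$ uncrowded points. Integrating over $y\in Q+B(n)$, the probability in (a) is at most

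$$\tau+\frac{k\beta\rho}{M}\,\mathrm{vol}(Q+B(n))\le\tau+2k\beta.$$

(b) By symmetry take $X=X_1$, and put $y=X_1+z$. The posterior weight of $X_j$ is at most $e^{(\|z\|^2-\|y-X_j\|^2)/2}$. By Jensen's inequality,

$$\|\mathsf D_1(y)-X_1\|^2\le\sum_{j\ne1}e^{(\|z\|^2-\|y-X_j\|^2)/2}\,\|X_j-X_1\|^2.$$

Substitute $X_j=y+v$. The expectation of the right side is at most

$$\rho\,e^{\|z\|^2/2}\int e^{-\|v\|^2/2}\|v+z\|^2\,dv=(n+\|z\|^2)\,e^{(\|z\|^2-n)/2}.\qquad∎$$

*Proof of Theorem 2.2(i).* Let $x,x'$ be a closest pair of atoms, and put $d=\|x'-x\|$ and $u=(x'-x)/d$. Nearest-atom decoding and a union bound give

$$\mathrm{mmse}_p(\sigma/c)\le C_p\,e^{-c^2d^2/(8\sigma^2)},$$

where $C_p$ depends only on $p$.

Choose $\eta>0$ such that $t=\nu d/2+\eta$ is smaller than $\min\{c,1\}\,d/2$. The points $y=x+tu+\sigma Z$ and $y'=x'-tu+\sigma Z$ are at distance $d/L-2\eta$. If $F$ is $L$-Lipschitz, the triangle inequality gives

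$$\|F(y)-x\|+\|F(y')-x'\|\ge d-L(d/L-2\eta)\ge2\eta.$$

One of the two errors, say the first, is therefore at least $\eta$ with probability at least $\frac12$. That is, the set $E=\{v:\|F(v)-x\|\ge\eta\}$ has measure at least $\frac12$ under $\mathcal N(x+tu,\sigma^2I)$.

By the Neyman–Pearson lemma, the measure of $E$ under $\mathcal N(x,\sigma^2I)$ is at least that of the half-space $\{v:\langle v-x,u\rangle\ge t\}$. Writing $p_{\min}$ for the smallest mass of an atom, we get

$$\mathrm{mmse}_{p,L}(\sigma)\ge p_{\min}\,\eta^2\,\mathbb P(Z_1\ge t/\sigma)=e^{-(1+o(1))\,t^2/(2\sigma^2)}.$$

The claim follows because $t<cd/2$. ∎

*Proof of Theorem 2.2(ii).* Rescaling the signal and noise together preserves Lipschitz constants. We may thus take $s=1-\tau$, where $\tau\in(0,\frac14]$ is so small that $\tau\le\eta s^2$ and $2(L+1)\tau\le\eta s$. Let $p$ be the random constellation.

*Small risk at level $s$.* Let $F_0(y)$ be the projection of $\mathsf D_1(y)$ onto the ball $y+B(\sqrt n)$. When $\|sZ\|^2\le(1-\tau)n$, this ball contains $X$, so the projection does not increase the error. By Lemma 3.3(b), this event contributes at most $2ne^{-\tau n/2}$ to the expected risk.

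The complementary event has probability tending to zero, and the error is always at most $\|sZ\|+\sqrt n$. By Cauchy–Schwarz it contributes $o(n)$. Markov's inequality now gives $\mathrm{mmse}_p(s)\le\tau n\le\eta ns^2$ with probability tending to one.

*Large risk at level $1+\tau$.* The event $E=\{(1-\tau)n\le\|Z\|^2\le2n\}$ has probability tending to one. Conditionally on $E$, the vector $(1+\tau)Z$ has norm at most $n$ for large $n$. Its density is at most $\beta\rho$, where

$$\beta=\frac1{\mathbb P(E)}\Big(\frac{e^{\tau/2}}{1+\tau}\Big)^n\to0.$$

By Lemma 3.3(a), with probability tending to one, every $F$ satisfies

$$R(F,p,1+\tau)\ge(1-2\tau)^3n\ge(1-3\tau)^2n.$$

Fix a constellation with both properties. For $L$-Lipschitz $F$ and $\sigma\le s$, Minkowski's inequality gives

$$\sqrt{R(F,p,\sigma)/n}\ge1-3\tau-L(1+\tau-\sigma)=L\sigma-(L-1)s-2(L+1)\tau.\qquad∎$$

### 3.4 Proof of Corollaries 2.1 and 2.2

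The Jacobian of $\mathsf S$ is symmetric with spectrum in $[0,L]$. Hence $\mathrm{Id}-\mathsf S$ is $\max\{1,L-1\}$-Lipschitz. The error

$$\mathsf S(x+\nu sZ)-x=\nu sZ-(\mathrm{Id}-\mathsf S)(x+\nu sZ)$$

is Lipschitz in $x$ with the same constant. Corollary 2.2 follows from (2) by coupling $p$ and $q$ optimally.

For Corollary 2.1, take $L=2$, $s=2\sigma$ and

$$g(y)=\ell\big(\tfrac12\|y\|^2-\psi^*(y)\big)=\ell\min_u\big\{\nu\phi(u)+\tfrac12\|u-y\|^2\big\}\ge0.$$

Then $\nabla g=\ell(\mathrm{Id}-\mathsf S)=\mathrm{Id}-T$ is smooth and $\ell$-Lipschitz. Inequality (4) follows from (2) and Minkowski's inequality.

Now let $F$ have an $\ell$-Lipschitz residual, and let $Z'$ be an independent copy of $Z$. The risk is at least the variance, so

$$R(F,x,\sigma)\ge\tfrac12\,\mathbb E\|F(x+\sigma Z)-F(x+\sigma Z')\|^2\ge(1-\ell)^2n\sigma^2.$$

Finally, $F$ is $(1+\ell)$-Lipschitz. For $\sigma\le s<2\sigma$, Theorem 2.2(ii) gives a prior with $\mathrm{mmse}_p(s)\le\eta ns^2$ and

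$$\sqrt{R(F,p,\sigma)/n}\ge(1-\ell)\sigma+\ell(2\sigma-s)-\eta s.$$

For small $\eta$, this violates (4) with $s$ in place of $2\sigma$. Levels below $\sigma$ are covered because $\mathrm{mmse}_p$ is nondecreasing. ∎

### 3.5 Proof of Theorem 2.3

By scaling, take $\sigma=1$. Put $Y=X+Z$.

*Upper bound.* The identity has risk $n$, which settles the case $L<8\sqrt n$ and gives the first term of the minimum. Let $L\ge8\sqrt n$, and put $s=1/\nu$ and $\kappa=s^2-1$. Then $\kappa\le4/L$ and $n\kappa^2\le\frac14$.

The likelihood ratio $\Lambda$ of $\mathcal N(0,s^2I)$ with respect to $\mathcal N(0,I)$ satisfies

$$\mathrm{Var}\,\Lambda(Z)=(1-\kappa^2)^{-n/2}-1\le e^{n\kappa^2}-1\le2n\kappa^2\le32n/L^2.$$

The error $a=\mathsf D_1(Y)-X=Z-\mathbb E[Z\mid Y]$ satisfies $\mathbb E\|a\|^4\le16\,\mathbb E\|Z\|^4\le48n^2$. By (3) and Cauchy–Schwarz,

$$\mathrm{mmse}_{p,L}(1)\le R(\mathsf D_1,p,s)=\mathbb E\big[\|a\|^2\Lambda(Z)\big]\le\mathrm{mmse}_p(1)+\sqrt{48\cdot32}\,\frac{n^{3/2}}L.$$

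The last constant is below $40$.

*Lower bound.* Use the random constellation with $\tau=\frac18$. Put

$$\theta=\frac1{4L},\qquad m=\min\{\theta n/4,\ \sqrt n\},\qquad E=\{n-2m\le\|Z\|^2\le n-m\}.$$

For large $n$ we have $m\ge(\log n)^2/16$, and all estimates below are uniform in $L$. By Stirling's formula, the $\chi_n^2$ density is at least $c_0/\sqrt n$ on $[n-2\sqrt n,n]$, for an absolute constant $c_0>0$. Hence $\mathbb P(E)\ge c_0m/\sqrt n$.

Conditionally on $E$, the vector $\zeta=(1+\theta)Z$ has norm at most $n$ and density at most $\beta\rho$, where

$$\beta=\frac{e^m(1+\theta)^{-n}}{\mathbb P(E)}\le\frac{e^{-m}\sqrt n}{c_0m}\to0.$$

Here we used $(1+\theta)^{-n}\le e^{-\theta n/2}\le e^{-2m}$. By Lemma 3.3(a), with probability tending to one, every $F$ satisfies

$$\mathbb E\big[\|F(X+\zeta)-X\|^2\mid E\big]^{1/2}\ge\tfrac34\sqrt{\tfrac34\,n}\ge\tfrac58\sqrt n.\tag{9}$$

By Lemma 3.3(b) and Markov's inequality, with probability at least $\frac12$,

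$$\mathbb E\big[\|\mathsf D_1(Y)-X\|^2\mid E\big]\le4ne^{-m/2}\le n/64.\tag{10}$$

Fix a constellation satisfying (9) and (10), and let $F$ be $L$-Lipschitz. On $E$ we have $\|F(X+\zeta)-F(Y)\|\le\sqrt n/4$. Minkowski's inequality gives

$$\mathbb E\big[\|F(Y)-\mathsf D_1(Y)\|^2\mid E\big]^{1/2}\ge\big(\tfrac58-\tfrac14-\tfrac18\big)\sqrt n=\tfrac14\sqrt n.$$

By the orthogonality of conditional expectation,

$$R(F,p,1)-\mathrm{mmse}_p(1)=\mathbb E\|F(Y)-\mathsf D_1(Y)\|^2\ge\frac{n\,\mathbb P(E)}{16}\ge\frac{c_0}{256}\,n\min\{1,\sqrt n/L\}.\qquad∎$$

### 3.6 Proof of Theorem 2.4

We recognize (5) as a conditional gradient method with an inexact oracle and follow the usual analysis (Jaggi, 2013; Bach, 2015).

For every $v$ and $t>0$ we have $h(tv)\le t\sup_{u\in\mathcal K}\langle v,u\rangle$. Hence $h^*=+\infty$ outside $\mathcal K$. Assumption 2.2 thus forces $u_k\in\mathcal K$, and so $x_k\in\mathcal K$.

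Let $q(u)=\frac1{2L}\|u\|^2-\langle u,y\rangle$ and $J=\nu h^*+q$. By Lemma 3.1, $u^\star=\mathsf S(y)$ minimizes $J$. Since $\nabla q(x_k)=-\nu z_{k+1}$, Assumption 2.2 gives

$$\nu h^*(u_{k+1})+\langle\nabla q(x_k),u_{k+1}\rangle\le\nu h^*(u^\star)+\langle\nabla q(x_k),u^\star\rangle+\nu\epsilon_{k+1}.$$

Expand $q$ at $x_k$, use the convexity of $h^*$, and insert this inequality. We obtain

$$J(x_{k+1})\le(1-\alpha_k)J(x_k)+\alpha_k\big[\nu h^*(u^\star)+q(x_k)+\langle\nabla q(x_k),u^\star-x_k\rangle\big]+\alpha_k\nu\epsilon_{k+1}+\frac{\alpha_k^2\Delta^2}{2L}.$$

The first term is absent when $k=0$. The bracket is at most $J(u^\star)$ because $q$ is convex. With $r_k=J(x_k)-J(u^\star)$, multiplication by $(k+1)(k+2)$ yields

$$(k+1)(k+2)\,r_{k+1}\le k(k+1)\,r_k+2(k+1)\nu\epsilon_{k+1}+2\Delta^2/L.$$

Summing over $k<t$ gives $r_t\le\nu\bar\epsilon_t+2\Delta^2/(L(t+1))$. Strong convexity gives $\|x_t-u^\star\|^2\le2Lr_t$, and $L\nu=L-1$. ∎

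### 3.7 Proof of Theorem 2.5

Put $\sigma=\nu s$. Fix $x$ and a $\sigma$-dominated $\xi$, which is then centered and square integrable. Strassen's theorem (1965) states that domination in convex order is equivalent to the existence of a martingale coupling. We may therefore couple $\xi$ and $Z$ so that $\mathbb E[\sigma Z\mid\xi]=\xi$.

Apply Lemma 3.2 with $w=sZ$ and $\delta=\xi-\sigma Z$. Then $e=\mathsf S(x+\xi)-x$ is a function of $\xi$, so $\mathbb E\langle e,\delta\rangle=0$. Taking expectations in (7),

$$\mathbb E\|e\|^2\le\mathbb E\langle e,a\rangle+L\,\mathbb E\langle a,\sigma Z-\xi\rangle.\tag{11}$$

Since $\nabla h(x+sZ)=x+a$, convexity gives

$$h(x-\xi/\nu)\ge h(x+sZ)-\langle x+a,\ \xi/\nu+sZ\rangle.$$

By domination and the symmetry of $Z$, we have $\mathbb Eh(x-\xi/\nu)\le\mathbb Eh(x+sZ)$. Hence $-\mathbb E\langle a,\xi\rangle\le\nu\,\mathbb E\langle a,sZ\rangle$. The last term of (11) is thus at most $2(L-1)\,\mathbb E\langle a,sZ\rangle$.

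Let $c=\sqrt{C_L}$, so that $c^2-c=2(L-1)$. Using $\langle e,a\rangle\le\frac1{2c}\|e\|^2+\frac c2\|a\|^2$, we get

$$\Big(1-\frac1{2c}\Big)\mathbb E\|e\|^2\le\frac c2\,\mathbb E\|a\|^2+(c^2-c)\,\mathbb E\langle a,sZ\rangle.$$

This inequality no longer involves the coupling, and we integrate it over $x\sim p$. With $Y=X+sZ$ we have $a=sZ-\mathbb E[sZ\mid Y]$. Therefore

$$\mathbb E\langle a,sZ\rangle=\mathbb E\|a\|^2=\mathrm{mmse}_p(s).$$

The right side becomes $c^2\big(1-\frac1{2c}\big)\mathrm{mmse}_p(s)$, which proves the claim. ∎

### 3.8 Proof of Theorem 2.6

Parts (i) and (ii) use a complete class argument in the manner of Wald (1950). Put $\sigma=\nu s$. For (i), let $\mathcal M=\{\mathcal N(0,\sigma^2I)\}$ and $C=1$. For (ii), let $\mathcal M$ be the set of $\sigma$-dominated laws and $C=C_L$. In both cases $\mathcal M$ is closed under mixtures.

Let $I$ be the set of pairs $i=(x_i,\mu_i)\in\mathbb R^n\times\mathcal M$ with $R(T,x_i,s)<\infty$. If $I$ is empty, there is nothing to prove. Otherwise define

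$$r_i(S)=\int\|S(x_i+\xi)-x_i\|^2\,\mu_i(d\xi),\qquad b_i=C\,R(T,x_i,s).$$

The set $\mathcal P_L$ is convex and closed under locally uniform convergence. Each $r_i$ is finite and convex on it, and lower semicontinuous by Fatou's lemma. If $r_i(S)\le b$, then $\|S(x_i)-x_i\|\le\sqrt b+L\sigma\sqrt n$. By the Arzelà–Ascoli theorem, the sets

$$\{S\in\mathcal P_L:\ r_i(S)\le b_i+\eta\},\qquad i\in I,\ \eta>0,$$

are compact. It suffices to show that any finitely many of them intersect.

Suppose this fails for a finite $I_0\subset I$ and some $\eta>0$. Then the convex set

$$\{v\in\mathbb R^{I_0}:\ \text{some }S\in\mathcal P_L\text{ has }r_i(S)\le v_i\text{ for all }i\}$$

is disjoint from $\{v:v_i<b_i+\eta\text{ for all }i\}$. Separating these sets gives a probability vector $\pi$ with

$$\sum_i\pi_ir_i(S)\ge\sum_i\pi_ib_i+\eta\qquad\text{for all }S\in\mathcal P_L.$$

Let $\mathsf S$ be the stabilized denoiser of $p=\sum_i\pi_i\delta_{x_i}$. Theorem 2.1 in case (i), or Theorem 2.5 in case (ii), gives

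$$\sum_i\pi_ir_i(\mathsf S)\le C\,\mathrm{mmse}_p(s)\le C\,R(T,p,s)=\sum_i\pi_ib_i.$$

This is a contradiction.

For (iii), we average over the group as in Terris et al. (2024) and Xu et al. (2026). Let $S=\nabla f$ be given by (i). For $gx=Ox+b$ with $O$ orthogonal, the map $S_g=g^{-1}\circ S\circ g$ is the gradient of $x\mapsto f(Ox+b)-\langle b,Ox\rangle$. Hence $S_g\in\mathcal P_L$, and $\bar S=\int S_g\,dg\in\mathcal P_L$.

The invariance of Haar measure makes $\bar S$ equivariant. By Jensen's inequality and the rotation invariance of $Z$,

$$R(\bar S,x,\sigma)\le\int R(S_g,x,\sigma)\,dg=\int R(S,gx,\sigma)\,dg\le\int R(T,gx,s)\,dg.\qquad∎$$

## References

- F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 2015.
- M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
- D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, 2012.
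- E. Gafni and D. Bertsekas. Two-metric projection methods for constrained optimization. *SIAM J. Control Optim.*, 1984.
- H.-Y. Gao and A. Bruce. WaveShrink with firm shrinkage. *Statist. Sinica*, 1997.
- N. Gottschling, V. Antun, A. Hansen and B. Adcock. The troublesome kernel: On hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems. *SIAM Review*, 2025.
- A. Goujon, S. Neumayer and M. Unser. Learning weakly convex regularizers for convergent image-reconstruction algorithms. *SIAM J. Imaging Sci.*, 2024.
- R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 2011.
- R. Gribonval and M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vision*, 2020.
- S. Hurault, A. Leclaire and N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022.
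- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- A. Krainovic, M. Soltanolkotabi and R. Heckel. Learning provably robust estimators for inverse problems via jittering. *NeurIPS*, 2023.
- N. Merhav, D. Guo and S. Shamai. Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Trans. Inf. Theory*, 2010.
- G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Trans. Inf. Theory*, 1994.
- E. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang and W. Yin. Plug-and-play methods provably converge with properly trained denoisers. *ICML*, 2019.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
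- M. Terris, T. Moreau, N. Pustelnik and J. Tachella. Equivariant plug-and-play image reconstruction. *CVPR*, 2024.
- R. van Handel. On the subgaussian comparison theorem. arXiv preprint, 2025.
- S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 1994.
- A. Wald. *Statistical Decision Functions*. Wiley, 1950.
- G. Xu, J. Li and J. Tang. A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch. arXiv:2601.09831, 2026.
- M. Yukawa. Continuous relaxation of discontinuous shrinkage operator: Proximal inclusion and conversion. arXiv preprint, 2024.
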